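# The spectral boundary of the ASEP near the steady state: spikes at every asymmetry and density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical spectra of the totally asymmetric exclusion process show a row of spikes along their boundary. It has been asked whether the spikes survive when particles hop in both directions. We consider the Asymmetric Simple Exclusion Process (ASEP) on a ring of $L$ sites, with any fixed rates $p>q\ge0$ and any limiting density in $(0,1)$. We determine the spectral boundary on an arc of length proportional to $L$ around the steady-state eigenvalue, and prove that this arc carries an extensive number of spikes. At half filling the unrescaled spectrum converges to an explicit scalloped region, which depends on the rates only through $p-q$. At every other limiting density it converges to the closed left half-plane, so that the spikes flatten as the origin is approached. No string hypothesis or assumed pattern of Bethe roots is used. The generator stays dissipative for complex $q/p$, and this lets a maximum principle carry information from total to partial asymmetry.

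## I. Introduction

The Asymmetric Simple Exclusion Process (ASEP) describes hard-core particles that hop to the right at rate $p$ and to the left at rate $q$. Its generator is a non-Hermitian many-body operator whose eigenvalues fill a region of the complex plane. The right edge of this region gives, for each frequency, the slowest rate at which an oscillation of that frequency can decay.

Nakerst, Prosen and Haque [1] studied the spikes on this edge. They computed them exactly for the free-fermion model obtained by dropping the diagonal of the generator. For the interacting totally asymmetric process (TASEP, $q=0$) they traced the spikes to a numerically observed clustering of Bethe roots. The first question they left open is whether the interacting ASEP with $q>0$ has a spiky boundary.

Earlier, Prolhac [2] had derived formulas for the macroscopic edge of the TASEP spectrum and, at half filling, for its peaks. That derivation takes from numerics which Bethe states form the edge. The classical computations of the lowest eigenvalues [3–5] also start from a chosen pattern of roots.

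To locate a spectral boundary one has to control *all* solutions of the Bethe equations, and no variational principle is available for this purpose. For $q>0$ the equations no longer decouple, and the roots can form bound states, or strings [6].

In this paper we prove that spikes exist for every $p>q\ge0$ and every limiting density in $(0,1)$, on the ring. The result covers a fixed fraction of the boundary, adjacent to the steady state. At half filling we also find the exact shape of the spikes at distance $o(L)$ from the origin. The argument has three parts.

First, we analyze the solutions whose roots are macroscopically close to a reference configuration. We show that each consists of a Fermi sea with particles, holes and strings, and that every such excitation moves the eigenvalue to the left. We use the Wronskian form of the Bethe ansatz [7,8] and contour integrals of the kind familiar from nonlinear integral equations [9,10]. Strings are identified by applying Rouché's theorem to fused transfer matrices, a device also used for the XXZ chain in Ref. [11].

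Second, we show that no other solution has real part $o(L)$. This is checked directly for small $q/p$. It then extends to all asymmetries, because the largest real part among the other solutions, suitably truncated, is a non-positive subharmonic function of $q/p$. Subharmonicity of spectra goes back to Vesentini [12].

Third, we construct the eigenvalues at the tips of the spikes and between them by a fixed-point argument.

Section II states the results. Section III introduces the Bethe ansatz and the Fermi sea. Sections IV and V contain the first two parts of the argument, and Sec. VI contains the third and completes the proofs. Section VII discusses what remains open. Appendix A relates the Wronskian equation to the spectrum, and Appendix B treats small $q/p$.

## II. Generator matrix and its spectrum

### A. Generator

We consider $N$ particles on a ring of $L$ sites and write
$$\rho=N/L,\qquad J=\rho(1-\rho),\qquad x=q/p .$$
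Throughout, $p>q\ge0$ are fixed, $L\to\infty$, and $\rho$ converges to a limit in $(0,1)$.

Let $H_+$ be the TASEP generator. Its transpose generates hopping to the left, so the ASEP generator is $H=pH_++qH_+^t$. We call $E=\lambda/(p-q)$ the *energy* of an eigenvalue $\lambda$. The energies are the eigenvalues of
$$\frac{H_++xH_+^t}{1-x}=\frac{H_+-H_+^t}{2}+\frac{1+x}{1-x}\,\frac{H_++H_+^t}{2}.$$
The first term on the right is anti-Hermitian, and $H_++H_+^t$ is negative semidefinite. Therefore
$$\operatorname{Re}E\le0\qquad\text{for all complex }x\text{ with }|x|<1. \tag{1}$$

### B. Spectrum

In Sec. III C we define a function $\Lambda(\gamma)$, depending on $\rho$ and $x$. It is analytic in $\gamma^{1/3}$ near zero, and
$$\Lambda(\gamma)=J\gamma+\tfrac15(3\pi)^{2/3}J^{4/3}\gamma^{5/3}+O(\gamma^2), \tag{2}$$
with principal branches. For real $k$ put
$$\lambda_k=(p-q)\,L\,\Lambda(2\pi ik/L),\qquad \alpha(\lambda)=\min\Big\{1,\frac{(|\lambda|/L)^{1/3}}{|1-2\rho|}\Big\},$$
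with $\alpha=1$ at half filling. The points $\lambda_k$ with integer $k$ are the tips of the spikes, and $\alpha$ bounds their sharpness from below.

**Theorem 1.** *There are constants $\theta_0,c_0>0$ such that the following holds for all large $L$.*

*(a) For every integer $|k|\le\theta_0L$, there is an eigenvalue within $L^{-2/5}$ of $\lambda_k$.*

*(b) Every eigenvalue with $\operatorname{Re}\lambda\ge-c_0L$ satisfies, for some integer $|k|\le\theta_0L$,*
$$\operatorname{Re}(\lambda-\lambda_k)\le-c_0\,\alpha(\lambda)\,|\lambda-\lambda_k|+L^{-2/5}.$$

*(c) For every integer $|k|\le c_0L$, there is no eigenvalue in the disc of radius $c_0\alpha(\lambda_{k+1/2})$ around $\lambda_{k+1/2}$, or horizontally to the right of it. No eigenvalue lies horizontally to the right of the curve $\{\lambda_t:|t|\le c_0L\}$ by more than $L^{-2/5}$.*

Thus consecutive tips are separated by notches. The notches have depth of order one when $|k|/L$ stays away from zero, and for all the stated $k$ at half filling.

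To describe their shape, let
$$z_B(t)=\frac i4\int_0^t\sqrt{1-e^{-is}}\,ds,\qquad t\in\mathbb R, \tag{3}$$
and let $\Sigma$ be the closed region to the left of this curve. It has right-angled spikes at $\frac{i\pi}2\mathbb Z$. Between them are notches of depth $\frac12[\sqrt2-\log(1+\sqrt2)]\approx0.266$.

Sets converge in the sense of Kuratowski: all limit points lie in the limit set, and every point of the limit set is approached.

**Theorem 2.** *(a) If $N=L/2$, then for every sequence of integers $k=o(L)$,*
$$\operatorname{spec}H-\lambda_k\longrightarrow(p-q)\,\Sigma .$$
*In particular, $\operatorname{spec}H\to(p-q)\Sigma$.*

*(b) If $\lim\rho\ne\frac12$, then $\operatorname{spec}H$ converges to the closed left half-plane.*

For $q=0$ and $\rho=\frac12$, Eq. (2) reproduces the edge predicted in Eq. (12) of Ref. [2]. The curve (3) is the form taken near the origin by the peak profile in Eq. (61) of that paper. The first two terms of Eq. (2) are also known from the large deviations of the current [13].

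## III. Bethe ansatz

This section gives the form of the Bethe ansatz that we use, the curves near which the roots will be found, and the definition of $\Lambda$.

### A. Wronskian equation

Let
$$Q(y)=\prod_{j=1}^N\Big(1-\frac{y_j}y\Big),\qquad P(y)=\prod_{j=1}^{L-N}\Big(1-\frac y{\tilde y_j}\Big),\qquad h(y)=\frac{(1-y)^L}{y^N},$$
where $y_j=0$ and $\tilde y_j=\infty$ are allowed. A *solution* at $x$ is a triple $(Q,P,B)$, with $B\in\mathbb C$, such that
$$Q(y)P(y)=W(y)-Bh(y),\qquad W(y):=Q(y/x)P(xy). \tag{4}$$
We put
$$G(y)=\frac{Q(y)}{Q(y/x)},\qquad \tilde G(y)=\frac{P(y)}{P(xy)},\qquad F=G\tilde G=1-\frac{Bh}W,$$
$$\mathcal T(y)=\frac1{G(y)}+x^N\Big(\frac{1-y}{1-xy}\Big)^L\frac{Q(xy)}{Q(y)}. \tag{5}$$

**Proposition 1.** *The solutions form a finite branched cover of the disc $|x|<1$. For each solution, $\mathcal T$ is holomorphic in the plane away from $1/x$, and $|\mathcal T(1)|=1$. The function $E=-\mathcal T'(1)/\mathcal T(1)$ is holomorphic on the cover, and its values above $x$ are exactly the energies. Replacing $(Q(y),P(y))$ by $(P(1/y),Q(1/y))$ gives a solution with $L-N$ particles and the same energy.*

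This is proved in Appendix A. If $B=0$, the extreme coefficients in Eq. (4) force $Q=P=1$ and $E=0$. All estimates below are trivial for this solution, so we assume $B\ne0$.

Jensen's formula on the circle $|y|=R$ reads
$$\sum_j\Big[\log^+\frac{|y_j|}R-\log^+\frac{|xy_j|}R\Big]+\sum_j\Big[\log^+\frac R{|\tilde y_j|}-\log^+\frac{|x|R}{|\tilde y_j|}\Big]=\int_0^{2\pi}\log|F(Re^{is})|\frac{ds}{2\pi}. \tag{6}$$
Every bracket is non-negative.

### B. Geometry of the roots

Let $y_c=-\rho/(1-\rho)$ be the critical point of $h$. We put $w=1/(1-y)$ and
$$u=w-1+\rho,\qquad \tau=-\log\frac y{y_c},\qquad l=\frac1L\log\frac{h(y)}{h(y_c)},\qquad \varepsilon=u-J\tau+(1-2\rho)l .$$
We also write $\ell=\operatorname{Re}l$. Differentiation gives
$$du=\big(J-(1-2\rho)u-u^2\big)d\tau,\qquad dl=u\,d\tau,\qquad d\varepsilon=-u\,dl. \tag{7}$$

**Lemma 1.** *(a) Along each ray from the origin, $\ell$ decreases strictly and then increases strictly. On the Riemann sphere, $\{\ell>0\}$ consists of two lobes $I\ni0$ and $O\ni\infty$. They lie on opposite sides of the circle $|y|=|y_c|$ and touch it only at $y_c$. The set $D=\{\ell<0\}$ is connected and contains $1$.*

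*(b) Let $\beta\ge0$ and $J\le m\le Je^{2\beta}$. Then $\operatorname{Re}(u-m\tau)$ decreases strictly along both halves of the oval $\ell=-\beta$, from its point in $(0,1)$ to its point in $(1,\infty)$.*

*(c) The functions $\operatorname{Re}\varepsilon$ and $\operatorname{Re}\tau$ are positive on $\partial I\setminus\{y_c\}$ and negative on $\partial O\setminus\{y_c\}$. If two points of $D$ lie on the same ray and have the same $\ell$, both functions are smaller at the outer point.*

*Proof.* Along a ray, $d\ell=-\operatorname{Re}u\,d\log|y|$. The point $w$ runs along a circular arc from $1$ to $0$, which crosses the line $\operatorname{Re}u=0$ once. On $|y|=|y_c|$ we have $\ell<0$ except at $y_c$. This gives (a).

On an oval write $dl=-i\,d\psi$, with $\psi$ increasing counterclockwise in the $w$-plane. By Eq. (7),
$$d\operatorname{Re}(u-m\tau)=-\operatorname{Im}u\,\Big(1-\frac{m-J}{|u|^2}\Big)d\psi .$$
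The inequality of arithmetic and geometric means gives
$$e^{2\beta}=\Big|1+\frac u{1-\rho}\Big|^{2(1-\rho)}\Big|1-\frac u\rho\Big|^{2\rho}\le1+\frac{|u|^2}J,$$
with equality only at isolated points of the oval. This proves (b).

Each half of an oval crosses $\operatorname{Re}u=0$ once. Hence (c) follows from (a) and from (b) with $m=J$. ∎

In asymptotic statements, $I$, $O$ and $D$ refer to the limiting density.

### C. The Fermi sea

Fix a small disc $\mathbb B$ around $y_c$. Let $\phi$ be holomorphic on $\mathbb B$, with small supremum norm $\|\phi\|$. Then $l'-\phi$ has a single zero $y_\phi$ near $y_c$, and
$$\zeta^2=\int_{y_\phi}^y(l'-\phi)\,dy$$
defines a local coordinate. We choose its sign so that $\operatorname{Re}\zeta$ increases towards $I$. For $\phi=0$,
$$l=\zeta^2,\qquad \tau=a\zeta+O(\zeta^2),\qquad \varepsilon=-b\zeta^3+O(\zeta^4), \tag{8}$$
with $a=\sqrt{2/J}$ and $b=\frac23\sqrt{2J}$. For general $\phi$ these functions of $\zeta$ change by $O(\|\phi\|)$.

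For a holomorphic $f$, regarded as a function of $\zeta$, define
$$g_f(z)=\frac{f(i\sqrt z)-f(-i\sqrt z)}{2\pi i},\qquad m_f=\frac{g_f}{g_\tau},\qquad \sigma_{c,\phi}(f)=\int_0^cg_f(z)\,dz .$$
The function $m_f$ is holomorphic near $0$. The functional $\sigma_{c,\phi}$ describes a sea of roots with Fermi points $\zeta=\pm i\sqrt c$.

For small $\gamma$, the equation $\sigma_{c,\phi}(\tau)=\gamma$ has a solution $c_*\approx(3\pi\gamma/2a)^{2/3}$. We write $\sigma^*_{\gamma,\phi}=\sigma_{c_*,\phi}$. By the implicit function theorem, this is $\gamma$ times a functional that is holomorphic in $(\gamma^{2/3},\phi)$. In particular,
$$\|\sigma^*_{\gamma,\phi}-\sigma^*_{\gamma,\tilde\phi}\|\le C|\gamma|\,\|\phi-\tilde\phi\|. \tag{9}$$

The asymmetry enters through the kernel
$$K(y,z)=\sum_{n\ge1}\big[\log(1-x^nz/y)-\log(1-x^ny/z)\big].$$
By Eq. (9), the equation $\phi(y)=\sigma^*_{\gamma,\phi}(\partial_yK(y,\cdot))$ has a unique small solution $\phi_\gamma=O(\gamma)$, which is analytic in $\gamma^{1/3}$. We define
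$$\sigma_\gamma=\sigma^*_{\gamma,\phi_\gamma},\qquad \Lambda(\gamma)=\sigma_\gamma(u).$$
Equation (8) gives $\sigma_\gamma(l)=O(\gamma^2)$ and $\sigma_\gamma(\varepsilon)=\frac{3b}{5a}c_*\gamma+O(\gamma^2)$. This proves Eq. (2).

## IV. Structure of regular solutions

From now on $x_*=q/p$ is the physical asymmetry, and $x$ may be complex. Fix $r>1$ such that $rx_*<1$ and $1\notin r\bar I\cup\bar O/r$. Shrink $\mathbb B$ so that its closure lies in $rI\cap O/r$. The *size* of a solution is
$$\mathcal N=\max\Big\{\sup_{y\notin rI}\log|Q(y)|,\ \sup_{y\notin O/r}\log|P(y)|\Big\}\ \ge0 .$$
A sequence of solutions is *regular* if $x$ converges to a point of $[0,x_*]$ and $\mathcal N=o(L)$.

This section concerns one regular sequence. We pass to subsequences freely, and the constants in $O(\cdot)$ and $\lesssim$ may depend on the sequence. Section IV A locates the roots and Sec. IV B rewrites sums over them. Section IV C identifies the strings, and Sec. IV D estimates the energy.

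### A. Location of the roots

Call a sequence of holomorphic functions $g$ on a domain *subexponential* if $L^{-1}\log|g|\to0$ in $L^1_{\rm loc}$. We use the following standard facts [14].

- The property holds if $|g|\le e^{o(L)}$ locally uniformly and $|g|=1$ at a fixed point.
- On compact sets, a subexponential $g$ is at most $e^{o(L)}$ and has $o(L)$ zeros. By Cartan's lemma, $|g|\ge e^{-o(L)}$ outside *exceptional discs* of total radius $o(1)$.
- By Rouché's theorem, adding an exponentially small holomorphic function to $g$ moves its zeros by $o(1)$.

Regularity implies that $W$ is subexponential on a neighborhood of $\bar D\cup\bar{\mathbb B}$. Let $\beta=\lim L^{-1}\log|Bh(y_c)|$, which may be infinite.

**Lemma 2.** *We have $\beta\le0$. Each compact subset of $O$ eventually contains no root of $Q$, and each compact subset of $I$ eventually contains no root of $P$. Moreover, $Q$ is subexponential outside $\bar I$, and $P$ is subexponential outside $\bar O$.*

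*Proof.* The function $W/h$ is holomorphic on the sphere away from $1$. Let $s$ be near zero, with $s+\beta>0$. The maximum principle gives $|W/h|<|B|$ on $\{\ell\ge s\}$, so this set contains no roots.

If $\beta>0$, take $s<0$. On the connected set $\{\ell>s\}$, any limit of $L^{-1}\log|Q|$ is then harmonic apart from a logarithmic pole at $0$. It also vanishes near $\infty$, which is impossible.

If $\beta=0$, the second claim follows by letting $s\downarrow0$. If $\beta<0$, apply Eq. (6) on circles with $R\to|y_c|$ that avoid the exceptional discs. The right side is exponentially small. Hence $|y_j|\le|y_c|+o(1)$ and $|\tilde y_j|\ge|y_c|-o(1)$, and the second claim follows again.

Finally, $QP=W-Bh$ has $o(L)$ zeros on compact subsets of $D$. Any limit of $L^{-1}\log|Q|$ is thus harmonic in $D$ and in $O$. It vanishes outside $r\bar I$, and therefore on both sets. The argument for $P$ is symmetric. ∎

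In particular, $W$ has no zeros near $\bar{\mathbb B}$, and $\phi:=W'/(LW)$ tends to zero on $\mathbb B$. In the coordinate $\zeta$ belonging to this $\phi$,
$$F=1+e^{L(c+\zeta^2)}, \tag{10}$$
where $c$ is defined modulo $2\pi i/L$ and $\operatorname{Re}c\to\beta$.

### B. Contour representation

Let $\Gamma$ be a counterclockwise contour around $I$. It follows the segment $\zeta\in i[-\eta,\eta]$. It then runs through $D$ at a distance of order $\eta$ from $\partial I$, avoiding the exceptional discs of $W$. If a pair of zeros $\pm\zeta$ of $F$ lies on the segment, we indent $\Gamma$ symmetrically. We let $\eta\to0$ slowly.

Away from the segment, $|F-1|\le1/L$ on $\Gamma$. On the segment, $F$ is even in $\zeta$. Hence $\log F$ has a continuous branch on $\Gamma$ that is small away from the segment.

Let $\nu$ be the divisor of $G$ outside $\Gamma$ minus the divisor of $\tilde G$ inside $\Gamma$. By Lemma 2, it consists of

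- a positive atom at each $y_j$ outside $\Gamma$;
- a negative atom at each $xy_j$ outside $\Gamma$;
- a negative atom at each $\tilde y_j$ inside $\Gamma$.

Its total mass is zero, because $F$ does not wind along $\Gamma$. Define
$$\mu(f)=\nu(f)-\frac1{2\pi i}\oint_\Gamma f'(z)\log F(z)\,dz. \tag{11}$$

By the residue theorem, $\mu$ agrees with the divisor of $G$ on functions holomorphic inside $\Gamma$. It agrees with minus the divisor of $\tilde G$ on functions holomorphic outside $\Gamma$, including at $\infty$. With $\mu$ acting on the variable $z$, we get
$$G(y)=e^{\mu(\log(1-z/y))}\quad(y\text{ outside }\Gamma),\qquad \tilde G(y)=e^{-\mu(\log(1-y/z))}\quad(y\text{ inside }\Gamma). \tag{12}$$
By the Plemelj formula, the product of the two right sides on $\Gamma$ equals $Fe^{-\mu(\tau)}$. Consequently,
$$\mu(\tau)=2\pi ik\ \text{ with }k\in\mathbb Z,\qquad L\phi(y)=\mu(\partial_yK(y,\cdot))\ \text{ on }\mathbb B. \tag{13}$$
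The second identity follows from $W(y)=\prod_{n\ge1}G(y/x^n)\tilde G(x^ny)$.

Fix a small $\delta>0$. An atom is *near* if it lies in the disc $\mathbb B_\delta$ of radius $\delta$ around $y_c$, and *far* otherwise. At the far atoms we choose bounded determinations of the logarithms in $\tau$ and $l$, using a single branch of $\tau$ near $y=1$. These fix $\varepsilon$.

### C. Strings

Choose neighborhoods $U\subset rI$ of $\bar I$ and $\tilde U\subset O/r$ of $\bar O$, whose closures meet only inside $\mathbb B_\delta$. Let $M$ be the number of roots of $Q$ outside $U\cup\mathbb B_\delta$, plus the number of roots of $P$ outside $\tilde U\cup\mathbb B_\delta$. By Lemma 2, $M=o(L)$.

On compact subsets of $D$, the zeros of $QP$ are paired with those of $W$ at distance $o(1)$. Each such zero of $W$ comes from a root counted in $M$. It follows that there are $O(M)$ far atoms, and none if $M=0$.

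**Lemma 3.** *Suppose $M\ge1$. Then $\nu_{\rm far}/M$ converges weakly to a nontrivial positive superposition of*

- *particles $\delta_z$, with $z\in\partial O\setminus\{y_c\}$;*
- *holes $-\delta_z$, with $z\in\partial I\setminus\{y_c\}$;*
- *strings $\delta_z-\delta_{x^nz}$, with $n\ge1$ and $\ell(z)=\ell(x^nz)<0$.*

*Here $x$ denotes the limiting asymmetry. If $M$ is bounded, $\nu_{\rm far}$ converges to a finite sum of such terms.*

*Proof.* If $x\to0$, then $W$ has no zeros near $\bar D$, and only particles and holes occur. Suppose that the limit of $x$ is positive.

Divide Eq. (4) by $Q(y)Q(y/x)$ and sum over the points $y,xy,\dots,x^ny$. The sum telescopes:
$$T_n(y):=\frac{Q(y/x)P(x^{n+1}y)-Q(x^ny)P(y)}B=Q(y/x)Q(x^ny)\sum_{i=0}^n\frac{h(x^iy)}{Q(x^{i-1}y)Q(x^iy)} .$$
Suppose that $x^ny\notin\bar I$ and that $\ell(y)>\ell(x^iy)$ for $1\le i\le n$. Clearing denominators gives, near this $y$,
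$$\frac{T_n(y)}{h(y)}\prod_{i=0}^{n-1}Q(x^iy)=\prod_{i=1}^nQ(x^iy)+\text{exponentially small terms}. \tag{14}$$
Since $T_n$ is holomorphic, Rouché's theorem shows that $Q$ has at least as many roots near $x^ny$ as near $y$. The symmetric statement holds for $P$.

Divide the counting measures of the roots of $Q$ outside $\bar I\cup\mathbb B_\delta$, and of $P$ outside $\bar O\cup\mathbb B_\delta$, by $M$. Take vague limits, which are finite measures. Disintegrate them over the orbits $z_i=x^iz_0$. The orbits that meet $\mathbb B_\delta$ carry no mass.

Number any other orbit so that $z_0\in\bar O$, $z_1,\dots,z_n\in D$ and $z_{n+1}\in\bar I$. For $0\le i\le n$, let $d_i$ be the weight of $Q$ at $z_i$, and $\tilde d_i$ the weight of $P$ at $z_{i+1}$. If $\eta\to0$ slowly enough, the limit of $\nu_{\rm far}/M$ on this orbit is
$$d_0\,\delta_{z_0}-\tilde d_n\,\delta_{z_{n+1}}+\sum_{i=1}^n(d_i-d_{i-1})\,\delta_{z_i}. \tag{15}$$
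By Lemma 2, the first two terms are a particle and a hole.

The following relations hold on almost every orbit. The pairing of the zeros of $QP$ and $W$ in $D$ says that $d_i-\tilde d_i$ is independent of $i$. Equation (14) gives $d_i\ge d_0$, and its mirror image gives $\tilde d_i\ge\tilde d_n$. Hence $d_0=d_n=\min_id_i$.

Decompose $d_i-d_0$ into its level sets. A maximal run $i,\dots,j-1$ in a level set contributes $\delta_{z_i}-\delta_{z_j}$ to Eq. (15), where $1\le i<j\le n$.

If $\ell(z_i)>\ell(z_j)$, then Lemma 1(a) and Eq. (14) give $d_j\ge d_i$, which contradicts maximality. If $\ell(z_i)<\ell(z_j)$, the mirror statement gives $\tilde d_{i-1}\ge\tilde d_{j-1}$, again a contradiction. So every run is a string.

Finally, Eq. (15) vanishes only if all weights on the orbit vanish. The roots counted in $M$ have total weight one, so the limit is nontrivial. For bounded $M$, the unnormalized weights are integers. ∎

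The functions $u$ and $l$ are singular at $y=1$, so atoms near this point need separate treatment. Take a small circle around $1$, with radius bounded below, that avoids the exceptional discs. It encloses no endpoint of a string, since $\ell(1)=-\infty$.

On this circle Eq. (5) gives $\mathcal TG=1+O(e^{-c_1L})$ for some $c_1>0$. The winding number of $G$ is therefore minus the number of enclosed zeros of $\mathcal T$. This winding number is also non-negative. That follows from Rouché's theorem applied to Eq. (14) with $n=1$ around $y=1/x$, or from the absence of poles of $G$ if $x\to0$. So both numbers vanish.

Write $G=G_1G_2$, where $G_1$ carries the enclosed divisor and $G_1(\infty)=1$. Then $\log G_1$ is holomorphic outside the circle, and $\log(\mathcal TG_2)$ is holomorphic inside. By Cauchy's formula, both are exponentially small away from the circle.

We now delete the enclosed atoms from $\nu$. Up to exponentially small errors, Eq. (13) remains valid, $E=G_2'(1)/G_2(1)$, and $|G_2(1)|=1$. To the same accuracy,
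$$E=\mu(u)=2\pi iJk+\mu(\varepsilon)-(1-2\rho)\mu(l),\qquad \operatorname{Re}\mu(l)=0. \tag{16}$$
Lemmas 1(c) and 3 give, for some $c_1>0$,
$$\operatorname{Re}\nu_{\rm far}(\varepsilon)\le-c_1M,\qquad \operatorname{Re}\nu_{\rm far}(\tau)\le-c_1M. \tag{17}$$

### D. Cost of excitations

**Proposition 2.** *Along a subsequence of any regular sequence, $\gamma=2\pi ik/L$ tends to zero, and there are numbers $S\ge L^{-1/2}$ and $V\ge0$, both $o(L)$, and a constant $c_1>0$ such that*
$$\operatorname{Re}E\le L\operatorname{Re}\sigma_\gamma(\varepsilon)-c_1S+O(L^{-1/2}), \tag{18}$$
$$|E-L\Lambda(\gamma)|\lesssim S+|1-2\rho|\,V,\qquad V\lesssim\frac S{\max\{|\gamma|^{1/3},(S/L)^{1/5}\}}, \tag{19}$$
$$\mathcal N\lesssim L^{2/5}(1+|\operatorname{Re}E|)^{3/5}. \tag{20}$$

*Proof.* Test functions $f$ are holomorphic and bounded on $\mathbb B$, have bounded derivative on $\Gamma$, and are bounded at the atoms. All estimates are uniform for fixed bounds.

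*Step 1: separating the sea.* Begin with the determination $|\operatorname{Im}c|\le\pi/L$. The integral term in Eq. (11) is
$$\frac1{2\pi}\int_{-\eta}^{\eta}\partial_\zeta f(is)\,\log\big(1+e^{L(c-s^2)}\big)\,ds+O(1/L).$$
Replacing the logarithm by $L(c-s^2)\mathbf 1_{s^2<\operatorname{Re}c}$ costs $O(L^{-1/2})$, uniformly in $c$.

Suppose first that $\operatorname{Re}c\le0$. The integral is then $O(L^{-1/2})$, and the zeros of $F$ satisfy $|\operatorname{Re}\zeta|\ge|\zeta|/\sqrt2$. Each near atom contributes at most $-c_1|\zeta|$ to $\operatorname{Re}\mu(\tau)$. Here we have omitted the constant $\tau(y_\phi)$, whose total contribution is $o(M)$.

Since $\operatorname{Re}\mu(\tau)=0$, Eq. (17) forces $M=0$ and $\sum|\zeta|=O(L^{-1/2})$. Thus $\mu(f)=O(L^{-1/2})$ for all $f$, and $k=0$. Equations (18) and (19) hold with $S=L^{-1/2}$ and $V=0$, and Step 4 applies unchanged.

Now let $\operatorname{Re}c>0$, so that $c\to0$. The integral equals $L\sigma_{c,\phi}(f)+O(L^{-1/2})$. Lemma 2 and Eq. (10) show that $\nu$ has $o(L)$ atoms, so $k=o(L)$.

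The zeros of $F$ in $\mathbb B_\delta$ are
$$\zeta=\pm i\sqrt{c-iv},\qquad v\in\tfrac{2\pi}L\big(\mathbb Z+\tfrac12\big).$$
We say that such a zero belongs to the *sea* if $\pm v>0$. For the present determination of $c$, this means that it lies inside $\Gamma$. An *excitation* is a root of $Q$ in $\mathbb B_\delta$ outside the sea, counted positively, or a root of $P$ in the sea, counted negatively. Then
$$\mu(f)=L\sigma_{c,\phi}(f)+\sum_{\rm exc}\pm f+\nu_{\rm far}(f)+O(L^{-1/2}). \tag{21}$$

Replacing $c$ by $c+2\pi i/L$ adds one zero to the sea and removes one. The sum of $f$ over the sea changes by $2\pi i\,g_f(c+i\pi/L)$. This is the midpoint rule for the change in $L\sigma_{c,\phi}(f)$. The function $g_f$ is Hölder continuous with exponent $\frac12$, and $g_f''=O(|z|^{-3/2})$. The errors of successive shifts therefore sum to $O(L^{-1/2})$.

So Eq. (21) holds for every determination of $c$ that tends to zero. We choose the one with $|\operatorname{Im}(c-c_*)|\le\pi/L$, where $c_*=c_*(\gamma,\phi)$.

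*Step 2: the cost.* Put $R=|c|+|c_*|$ and
$$\mathcal C=L|c-c_*|^2R^{1/2}+\sum_{\rm exc}|v||\zeta|,\qquad V=\sum_{\rm exc}|v|,\qquad S=\mathcal C+M+L^{-1/2}.$$
These quantities are $o(L)$, and $|\gamma|\lesssim R^{3/2}$. With $\xi=(S/L)^{1/5}$, we claim that
$$V\lesssim S/\max\{R^{1/2},\xi\}. \tag{22}$$

Suppose that $\xi^2\ge R$. Excitations with $|\zeta|\ge\xi$ contribute at most $S/\xi$ to $V$. The others number $O(L\xi^2)$ and have $|v|\le2\xi^2$, so they contribute $O(L\xi^4)=O(S/\xi)$.

Suppose that $\xi^2<R$, so that $LR\to\infty$. Excitations with $|\zeta|^2\ge R/100$ contribute $O(SR^{-1/2})$. Others exist only if $\operatorname{Re}c<R/100$. In that case $c_*\neq0$, and $|\arg c_*|\to\pi/3$ gives $|c-c_*|\gtrsim R$. Hence $S\gtrsim LR^{5/2}$, and these excitations contribute $O(LR^2)=O(SR^{-1/2})$. This proves Eq. (22).

*Step 3: expansion around the sea.* Let $e_f=f-m_f(c)\tau-\text{const}$, with the constant chosen so that $e_f$ vanishes at both Fermi points. At an excitation, $e_f=O(|\zeta^2+c|)=O(|v|)$.

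The derivative in $z$ of $\sigma_{z,\phi}(f)+m_f(z)(\gamma-\sigma_{z,\phi}(\tau))$ is $m_f'(z)(\gamma-\sigma_{z,\phi}(\tau))$. Applying Eq. (21) to $e_f$ and using $\mu(\tau)=L\gamma$, we therefore obtain
$$\mu(f)=L\sigma^*_{\gamma,\phi}(f)-L\int_{c_*}^cm_f'(z)\int_{c_*}^zg_\tau(z')\,dz'\,dz+\sum_{\rm exc}\pm e_f+\nu_{\rm far}(e_f)+O(L^{-1/2}). \tag{23}$$
All terms after the first are $O(S+V)$.

Take $f=\partial_yK(y,\cdot)$. Equations (9) and (13) then give $L\|\phi-\phi_\gamma\|\lesssim S+V$. We may thus replace $\sigma^*_{\gamma,\phi}$ by $\sigma_\gamma$ in Eq. (23), with an error $O(|\gamma|(S+V))=o(S)$. In particular,
$$|\mu(f)-L\sigma_\gamma(f)|\lesssim S+V. \tag{24}$$

Next take $f=\varepsilon$. Equation (8) gives $m_\varepsilon=o(1)$, $m_\varepsilon'=b/a+o(1)$ and $g_\tau(z)=(a/\pi+o(1))\sqrt z$. Taking second divided differences gives
$$e_\varepsilon=(\zeta^2+c)\big[-b\zeta+O(|\zeta|^2+|c|+\|\phi\|)\big].$$
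For a particle or a hole on either branch, the leading term contributes $-b|v|\sqrt{c-iv}$. Equation (22) and the bound $\|\phi\|\lesssim|\gamma|+(S+V)/L$ show that $(|c|+\|\phi\|)V=o(S)$. Hence
$$\mu(\varepsilon)-L\sigma_\gamma(\varepsilon)=-bZ+\nu_{\rm far}(\varepsilon)+O(\delta\,\mathcal C)+o(S)+O(L^{-1/2}), \tag{25}$$
$$Z=\frac L\pi\int_{c_*}^{\hat c}(\hat c-z)\sqrt z\,dz+\sum_{\rm exc}|v|\sqrt{c-iv}.$$
Here $\hat c=\operatorname{Re}c+i\operatorname{Im}c_*$. Replacing $c$ by $\hat c$ in the integral costs $O(\sqrt{S/L})=o(S)$. The constant in $O(\delta\,\mathcal C)$ does not depend on $\delta$.

The path of integration is horizontal, so $(\hat c-z)\,dz$ is a positive measure. Every square root is taken in the right half-plane. Therefore
$$|\arg Z|\le\pi/4,\qquad \operatorname{Re}Z\ge c_2\,\mathcal C-o(S), \tag{26}$$
with an absolute constant $c_2>0$. For small $\delta$, Eqs. (16), (17), (25) and (26) give Eq. (18). Together with Eqs. (22) and (24), they give Eq. (19).

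*Step 4: the size.* Put $X=1+|\operatorname{Re}E|$, which is $O(L)$. Since $\operatorname{Re}\sigma_\gamma(\varepsilon)\asymp-|\gamma|^{5/3}$, Eq. (18) gives $L|\gamma|^{5/3}+S\lesssim X$. By Eq. (24), $|\mu(f)|\lesssim L^{2/5}X^{3/5}$.

For $y\notin rI$, take $f(z)=\sum_{n\ge0}\log(1-x^nz/y)$ on $\mathbb B$ and inside $\Gamma$, and $f=0$ at the remaining atoms. The sum $\sum_j[f(y_j)-f(xy_j)]$ telescopes, except for $O(M)$ roots that lie in a bounded set. Thus $\log|Q(y)|\le\operatorname{Re}\mu(f)+O(M)$. The same argument applies to $P$ by symmetry, which proves Eq. (20). ∎

## V. Continuation in the asymmetry

Proposition 2 says nothing about solutions of large size. We now show that they lie at a distance of order $L$ from the imaginary axis. The starting point is the following lemma, proved in Appendix B.

**Lemma 4.** *A sequence of solutions with $x\to0$ and $\operatorname{Re}E=o(L)$ is regular.*

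**Proposition 3.** *A sequence of solutions at $x=x_*$ with $\operatorname{Re}E=o(L)$ is regular.*

*Proof.* We first establish an energy barrier. For each sufficiently small $\chi>0$, there are $c_1>0$ and a bounded connected neighborhood $\mathcal X$ of $[0,x_*]$ such that, for large $L$,
$$x\in\mathcal X\ \text{ and }\ \mathcal N=\chi L\quad\Longrightarrow\quad\operatorname{Re}E\le-c_1L. \tag{27}$$
Otherwise we could choose a regular sequence with $\mathcal N=\chi L$, $\chi\to0$ and $1+|\operatorname{Re}E|\le\chi^3L$. Equation (20) would then give $\chi\lesssim\chi^{9/5}$, which is false.

We may assume that $\mathcal X$ lies in the unit disc. By Lemma 4, after decreasing $c_1$, there is a closed disc around $0$ in $\mathcal X$ on which $\mathcal N\ge\chi L$ implies $\operatorname{Re}E\le-c_1L$ for large $L$. Define
$$\Psi(x)=\max\Big(\{-c_1\}\cup\{\operatorname{Re}E/L:\ \text{solutions at }x\text{ with }\mathcal N\ge\chi L\}\Big).$$

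The function $\Psi$ is upper semicontinuous, because the cover is proper and $\mathcal N$ is continuous. If $\Psi(x_0)>-c_1$, then by Eq. (27) the maximum is attained at a solution with $\mathcal N>\chi L$. This strict inequality persists on a local branch of the cover, parametrized by a root of $x-x_0$. The mean value property of $\operatorname{Re}E$ on that branch gives the submean inequality for $\Psi$ at $x_0$. Where $\Psi=-c_1$, the submean inequality is trivial.

So $\Psi$ is subharmonic on $\mathcal X$. It is non-positive by Eq. (1), and it equals $-c_1$ on the small disc. The maximum principle gives $\Psi(x_*)\le-c_1\omega$, where $\omega>0$ is the harmonic measure of that disc in $\mathcal X$, seen from $x_*$. This bound does not depend on $L$.

A sequence with $\operatorname{Re}E=o(L)$ therefore has $\mathcal N<\chi L$ eventually, for every small $\chi$. ∎

## VI. Spectral boundary

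In this section $x=x_*$. We construct the boundary eigenvalues and then prove the two theorems.

### A. Tips and holes

**Proposition 4.** *Let $k=o(L)$ be integers and $\gamma=2\pi ik/L$. Fix $n\ge0$ distinct points $z_1,\dots,z_n\in\partial I\setminus\{y_c\}$, with a determination of $\tau$ at each. Then there is an energy*
$$E=L\Lambda(\gamma)+\sum_{i=1}^n(J\tau-u)(z_i)+o(1).$$
*For $n=0$ the error is $O(L^{-1/2})$. Moreover, $L\operatorname{Re}\sigma_\gamma(l)=O(L^{-1/2})$.*

*Proof.* The case $k=n=0$ is the steady state. Otherwise $s=2\pi ik+\sum_i\tau(z_i)$ satisfies $\operatorname{Re}s\ge0$ and $1\lesssim|s|=o(L)$.

Take a thin annular neighborhood $\mathcal U$ of $\partial I$, and shrink $\mathbb B$ so that its closure lies in $\mathcal U$. Since $\partial I$ meets each ray once, $K$ is holomorphic near $\bar{\mathcal U}\times\bar{\mathcal U}$. Consider the pairs $(Y,c)$ such that $Y$ is holomorphic on $\mathcal U$ and
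$$\sup|Y|\le C|s|,\qquad \Big|\frac{2a}{3\pi}Lc^{3/2}-s\Big|\le\frac{|s|}{10},\qquad \operatorname{Re}c>0 .$$
This set is convex in the variables $(Y,c^{3/2})$.

Put $\phi=Y'/L$ and $F=1-Bhe^{-Y}$, with $B$ fixed by Eq. (10). Assign to $Q$ the zeros of $F$ in the sea and in its continuation along $\partial I$. Remove from this list one zero converging to each $z_i$, with a label $v$ that does not depend on $(Y,c)$. Add the first $n$ vacant zeros at the upper Fermi point. Assign all other zeros to $P$.

This assignment defines $\nu$ and $\mu$ as in Sec. IV B, with a fixed small $\eta$. The functional $\mu$ is continuous in $(Y,c)$, because the jumps of the two terms in Eq. (11) cancel when zeros cross $\Gamma$. Equation (21) gives, uniformly,
$$\mu(f)=L\sigma_{c,\phi}(f)+\sum_i[f(y_c)-f(z_i)]+o(1). \tag{28}$$

Map $(Y,c)$ to $(\hat Y,\hat c)$, where
$$\hat Y(y)=\mu(K(y,\cdot)),\qquad \frac{2a}{3\pi}L\big(\hat c^{3/2}-c^{3/2}\big)=2\pi ik-\mu(\tau).$$
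By Eq. (28), $\frac{2a}{3\pi}L\hat c^{3/2}=s+o(|s|)$. Also $\hat Y=O(|s|)$ on a slightly larger annulus, with a constant independent of $C$. For large $C$ the map is therefore a compact self-map, and Schauder's theorem gives a fixed point.

At the fixed point, define $G$ and $\tilde G$ by Eq. (12). Put $Q(y)=\prod_{j\ge0}G(y/x^j)$ outside $\Gamma$, and $P(y)=\prod_{j\ge0}\tilde G(x^jy)$ inside $\Gamma$. These functions are holomorphic there, and their only zeros there are atoms of $\nu$. The fixed-point equations say that $Q(y/x)P(xy)=e^Y$ and $G\tilde G=F$. So Eq. (4) holds on $\Gamma$.

Equation (4) now continues $Q$ inwards and $P$ outwards, one factor of $x$ at a time. No poles arise, since $F$ vanishes at the atoms. The same recursion gives $Q=O(|y|^{-N})$ at $0$ and $P=O(|y|^{L-N})$ at $\infty$. We have thus found a solution, and its energy is $\mu(u)$.

It remains to evaluate this energy. Equation (28) gives $L\sigma_{c,\phi}(\tau)=s+o(1)$. When $c$ varies, $d\sigma(f)=m_f\,d\sigma(\tau)$, so
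$$L\sigma_{c,\phi}(f)=L\sigma^*_{\gamma,\phi}(f)+m_f(0)\sum_i\tau(z_i)+o(1).$$
Taking $f=\partial_yK$ gives $L\|\phi-\phi_\gamma\|=O(1)$. Taking $f=u$, for which $m_u(0)=J+o(1)$, gives the stated energy.

For $n=0$, all these errors are $O(L^{-1/2})$, and so is $L\|\phi-\phi_\gamma\|$. Hence $\mu(f)=L\sigma_\gamma(f)+O(L^{-1/2})$. The last claim follows from $\operatorname{Re}\mu(l)=0$. ∎

### B. Spikes: proof of Theorem 1

If (a) failed for every $\theta_0$, there would be a sequence $k=o(L)$ contradicting Proposition 4. Fix a small $\theta_0$ for which (a) holds.

If (b) failed for every $c_0$, there would be a sequence of counterexamples with $c_0\to0$, and hence with $\operatorname{Re}E=o(L)$. It is regular by Proposition 3. Equation (18) and the last claim of Proposition 4 give
$$\operatorname{Re}\big(E-L\Lambda(\gamma)\big)\le-c_1S+O(L^{-1/2}). \tag{29}$$
By Eq. (19), $|E|/L\lesssim|\gamma|+(S/L)^{4/5}$, and therefore $(|E|/L)^{1/3}V\lesssim S$. It follows that $\alpha(\lambda)|E-L\Lambda(\gamma)|\lesssim S$. Together with Eq. (29), this contradicts the choice of the sequence and proves (b).

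For (c), let $z=\lambda_t$, where $\vartheta=|t|/L$ is small. Equation (2) gives, for every integer $|k'|\le\theta_0L$,
$$|z-\lambda_{k'}|\asymp|\operatorname{Im}(z-\lambda_{k'})|\asymp|t-k'|,\qquad \operatorname{Re}(z-\lambda_{k'})\ge-C\vartheta^{2/3}|t-k'| .$$
At points with the same imaginary part as $z$, we have $\alpha\gtrsim\vartheta^{1/3}\gg\vartheta^{2/3}$. Comparison with (b) gives the statement about the curve.

If $t$ is a half-integer, then $|t-k'|\ge\frac12$ and $\alpha(z)\gtrsim L^{-1/3}\gg L^{-2/5}$. The inequality in (b) then fails for every $k'$ on a disc around $z$ whose radius is a small multiple of $\alpha(z)$. It also fails to the right of that disc. Decreasing $c_0$ proves (c). ∎

### C. Thermodynamic limit: proof of Theorem 2

Let $\rho=\frac12$. Then $e^{-2l}=1-4u^2$, and $\varepsilon=u-J\tau$ is defined modulo $i\pi/2$. Putting $l=is/2$ in Eq. (7) shows that the values of $-\varepsilon$ on $\partial I$ trace the curve (3).

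On $(0,2\pi)$ we have $\arg z_B'(t)=(3\pi-t)/4$. Hence $\Sigma=\{\operatorname{Re}z\le-\Delta(\operatorname{Im}z)\}$, where $\Delta$ has period $\pi/2$, vanishes at $0$, is concave on $[0,\pi/2]$, and is $1$-Lipschitz.

The function $\Delta$ is subadditive. For two arguments in $[0,\pi/2]$ whose sum is at most $\pi/2$, this follows from concavity. Otherwise the same argument applies after reflecting the interval. Thus $\Sigma$ is closed under addition, and it contains the sector $\operatorname{Re}z\le-|\operatorname{Im}z|$.

Each term of Lemma 3 contributes an element of $\Sigma$ to $\nu_{\rm far}(\varepsilon)$:

- A hole contributes a point of the curve (3).
- So does a particle, because $\varepsilon(1/y)=-\varepsilon(y)$.
- The two ends of a string are exchanged by $y\mapsto1/\bar y$, which sends $\varepsilon$ to $-\bar\varepsilon$. By Lemma 1(c), a string contributes a negative real number, modulo $i\pi/2$.

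Now suppose that $(\lambda-\lambda_k)/(p-q)\to z$ along a sequence of eigenvalues. The corresponding solutions are regular. Let $k'$ be their index in Proposition 2. Equation (2) gives
$$\frac{\lambda_{k'}-\lambda_k}{p-q}=\frac{i\pi}2(k'-k)\,(1+o(1)).$$
Equations (19) and (29) then show that $S$ and $k'-k$ are bounded.

In the case $\operatorname{Re}c\le0$ of Step 1, we get $z\in\frac{i\pi}2\mathbb Z$. Otherwise, Eqs. (25) and (26) and Lemma 3 place $z$ within $O(\delta\limsup\mathcal C)$ of $\Sigma$. They also give $\limsup\mathcal C\lesssim|\operatorname{Re}z|$, uniformly in $\delta$. Letting $\delta\to0$ shows that $z\in\Sigma$.

Conversely, by Proposition 4, every point in the closure of the finite sums of points on the curve (3) is approached by the spectrum. Sums of many short steps give the rays $e^{\pm3\pi i/4}\mathbb R_+$, and hence the negative real axis. Adding the curve itself gives all of $\Sigma$. This proves (a).

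For general density, $d(J\tau-u)=(u+1-2\rho)\,dl$ along $\partial I$. If $\lim\rho\ne\frac12$, the hole energies therefore leave the origin in the two directions $\pm i$. Sums of short steps give the whole imaginary axis. By Lemma 1(c), holes also supply every sufficiently small negative real part. Proposition 4 with $k=0$ shows that the spectrum approaches every point of the left half-plane. Equation (1) excludes all other points. This proves (b). ∎

## VII. Conclusion and discussion

We have shown that the periodic ASEP has an extensive number of spectral spikes at every fixed asymmetry and density. The tips correspond to Fermi seas labeled by an integer $k$. All other solutions with nearby eigenvalues lie in sectors that open to the left of the tips.

The outcome differs from the free-fermion picture of Ref. [1] in two ways. There, partial asymmetry compresses the spectrum vertically by the factor $(p-q)/(p+q)$. In the interacting model at half filling, the limiting spikes near the origin keep their shape and scale with $p-q$ in both directions. Also, the free-fermion spikes keep a depth of order one at every density. With interactions, those in a bounded window around the origin disappear unless the limiting density is $\frac12$.

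Our results concern the part of the boundary within a distance of order $c_0L$ from the origin, and the compactness arguments give no numerical value for $c_0$. We have not shown that the whole boundary carries exactly $L$ spikes. Deciding this for weak asymmetry would require control of states with a macroscopic number of strings. We have also not treated open boundaries or non-integrable rates.

## Appendix A: The Wronskian equation and the spectrum

We prove Proposition 1 by deforming the generator to a free-fermion limit. Other approaches to counting ASEP Bethe solutions are given in Ref. [15].

Multiply the right hops of $H_++xH_+^t$ by $g$ and the left hops by $1/g$. The spectrum depends only on $x$ and $A=g^L$. Replace Eq. (4) by $AQP=W-Bh$, and multiply the second term of Eq. (5) by $A$. With $Q=\sum Q_my^{-m}$ and $P=\sum P_ny^n$, the equation becomes
$$\sum_{m,n}Q_mP_n\,(A-x^{m+n})\,y^{n-m}=-Bh(y),\qquad Q_0=P_0=1. \tag{A1}$$
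These are $L+1$ equations in $L+1$ unknowns.

*Properness.* The solutions stay bounded over compact subsets of the base $\{|x|<1,\ |A|>|x|\}$. To see this, suppose that they do not. Divide $Q$ and $P$ by their largest coefficients and pass to a limit. Let $m_0\le m_1$ and $n_0\le n_1$ be the extreme indices that survive, so that $m_0+n_0\ge1$.

The extreme powers $y^{n_1-m_0}$ and $y^{n_0-m_1}$ on the left of Eq. (A1) then have nonzero coefficients. They must be $y^{L-N}$ and $y^{-N}$. This forces $m_0=n_0=0$, a contradiction. The same argument bounds $Q$, $P$ and $B/A$ as $A\to\infty$.

Compact analytic subsets of affine space are finite, so the fibers are finite. By the count of equations, the solution set is a finite branched cover of the base, and each of its irreducible components maps onto the base. The same holds after restriction to $A=1$.

*Large $A$.* As $A\to\infty$, all roots tend to $1$ and $B/A\to(-1)^{N+1}$. In the variable $z=g(1-y)/(1-xy)$, the equation $W=Bh$ for the roots tends to $z^L=(-1)^{N+1}$. The implicit function theorem gives exactly one solution for each way of assigning $N$ of these $L$ roots to $Q$.

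Evaluating Eq. (A1) at $y_j$ and at $xy_j$ gives the usual Bethe equations [3,8],
$$A\Big(\frac{1-y_j}{1-xy_j}\Big)^L=\prod_{i\ne j}\frac{y_j-xy_i}{xy_j-y_i}.$$
The associated Bethe vector has the eigenvalue $(1-x)G'(1)/G(1)$. As $A\to\infty$, these vectors tend to the $\binom LN$ distinct Slater determinants of plane waves. They therefore form a basis for large $A$.

*Continuation.* For large $A$, the Bethe equations say that $(1-xy)^L\mathcal T(y)$ is a polynomial. Their product gives $\mathcal T(1)^L=A^N$. The polynomial is a quotient by the monic polynomial $y^NQ$, so both statements are holomorphic identities and extend to the whole cover. Hence $E=-\mathcal T'(1)/\mathcal T(1)$ is holomorphic on the cover.

The product of $\lambda-(1-x)E$ over the sheets equals the characteristic polynomial for large $A$, and therefore everywhere.

Finally, $AG\tilde G=1+O((1-y)^L)$ gives $E=-\tilde G'(1)/\tilde G(1)$ for large $A$. This proves that the exchange of $Q$ and $P$ preserves $E$, again by continuation. ∎

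## Appendix B: Nearly total asymmetry

We prove Lemma 4.

*Bounding the roots.* Choose $K_0$ so large that $\ell\ge2$ outside $1/K_0<|y|<K_0$, and that $2/K_0<|y_c|<K_0/2$. We claim that for sufficiently small $|x|$ and large $L$, every solution satisfies $|y_j|\le K_0$ and $|\tilde y_j|\ge1/K_0$.

Assume these bounds with $2K_0$ in place of $K_0$. For small $|x|$, we then have $\big|\log|W|\big|\le L/4$ on $1/(2K_0)\le|y|\le2K_0$. If $|Bh(y_c)|\ge e^{-L}$, then $|Bh|>|W|$ on the part of this annulus where $\ell\ge2$, which gives the claimed bounds. Otherwise $F-1$ is exponentially small on $|y|=|y_c|$, and Eq. (6) gives them.

At $x=0$ we have $W=1$, and the argument needs no assumption. Every component of the cover over a small disc meets $x=0$. The claim follows by continuity.

*Limiting root measures.* Now let $x\to0$. Then $L^{-1}\log|W|\to0$ locally uniformly on $\mathbb C\setminus\{0\}$. In particular $Q(1)\ne0$, so $E=G'(1)/G(1)$ and $|G(1)|=1$. With $w_j=1/(1-y_j)$, these identities become
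$$\frac EL=\frac1L\sum_j(w_j-1)+o(1),\qquad \frac1L\sum_j\log|w_j|=o(1). \tag{B1}$$

Let $\beta=\lim L^{-1}\log|Bh(y_c)|$ along a subsequence. Equation (B1) excludes $\beta=+\infty$. Let $\omega_Q$ and $\omega_P$ be limits of the root counting measures divided by $L$, and let $U_Q$ and $U_P$ be the corresponding limits of $L^{-1}\log|Q|$ and $L^{-1}\log|P|$. Equation (4) gives
$$U_Q+U_P=\max(0,\ell+\beta). \tag{B2}$$
For finite $\beta$, it follows that $\omega_Q+\omega_P=|dl|/2\pi$ on the level set $\ell=-\beta$.

*The case $\beta\ge0$.* Take $m=Je^{2\beta}$ and
$$\Phi=\operatorname{Re}w-1-\frac m\rho\log|w| .$$
On the oval, $\Phi$ differs from $\operatorname{Re}(u-m\tau)$ by a constant. Let $\omega_\beta$ be the restriction of $|dl|/2\pi$ to the symmetric arc of mass $\rho$ through the rightmost point of the oval in the $w$-plane. Equation (B1) and Lemma 1(b) give
$$\lim\frac{\operatorname{Re}E}L=\int\Phi\,d\omega_Q\le\int\Phi\,d\omega_\beta, \tag{B3}$$
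with equality only if $\omega_Q=\omega_\beta$.

The measure $\omega_0$ is $\rho$ times the harmonic measure of $\partial I$ seen from $w=1$. So $\int(w-1)\,d\omega_0$ and $\int\log w\,d\omega_0$ both vanish.

For $0<s\le\beta$, let $w_+$ be the upper endpoint of the arc carrying $\omega_s$. The mass condition says that the triangle with vertices $0$, $1$, $w_+$ has angles $\rho\psi$ at $0$ and $(1-\rho)\psi$ at $1$, for some $\psi\in(0,\pi)$. Parametrizing the arc by $l$ gives
$$\frac d{ds}\int w\,d\omega_s=\frac{\operatorname{Im}w_+}\pi,\qquad \frac d{ds}\int\log w\,d\omega_s=\frac{\rho\psi}\pi .$$

The height $\operatorname{Im}w_+$ is at most $\rho\psi|w_+|$, and at most $(1-\rho)\psi|1-w_+|$. The geometric mean of these two bounds, with weights $1-\rho$ and $\rho$, is $J\psi e^s<m\psi$. The right side of Eq. (B3) is therefore negative if $\beta>0$, which contradicts $\operatorname{Re}E=o(L)$.

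If $\beta=0$, equality holds in Eq. (B3). Then $\omega_Q$ is supported on $\partial I$ and $\omega_P$ on $\partial O$.

*Conclusion.* If $\beta<0$, Eq. (6) shows that $\omega_Q$ is supported in $I$ and $\omega_P$ in $O$. So in every remaining case, $U_Q$ is harmonic outside $\bar I$ and $U_P$ is harmonic outside $\bar O$.

By Eq. (B2), $U_Q=-U_P$ on $D$. The functions $U_Q$ and $-U_P$ thus combine into one harmonic function on the sphere minus $y_c$. It is bounded near $y_c$, because both potentials are bounded above there and their sum is non-negative. It is therefore constant, and equal to $U_Q(\infty)=0$. Hartogs' lemma now gives $\mathcal N=o(L)$. ∎
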